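# On the best attainable accuracy of augmented formulations of the generalized singular value decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A component $(\sigma,u,v,x)$ of the generalized singular value decomposition (GSVD) of $(A,B)$ is often recovered from eigenpairs of an augmented pencil, computed with a normwise backward error $\epsilon$. The error bounds of Huang and Jia for the two standard pencils contain $\|x\|^2\epsilon$, although the sensitivity of $\sigma$ is only of order $\|x\|\epsilon$. We determine how much of this loss can be removed by other block formulations and other recovery rules.

Let $\|A\|,\|B\|\le1$, let $\sigma\in[\frac12,2]$ have relative gap $\gamma$, and let $\delta=\|X\|^2\epsilon/\gamma$ be small, where $X$ is the right generalized singular vector matrix. For each $d\ge2$ we construct a symmetric definite pair with $d$ eigenvalues attached to $\sigma$. Suppose that the $d$ computed eigenpairs share one backward error, and put $k=\lceil d/2\rceil$. Then extrapolation gives $\sigma$ from the eigenvalues with error $O(\|x\|\epsilon+\|x\|^2\epsilon\,\delta^{k-1})$. It gives $x$ from the eigenpairs and $d$ products with $B$ with error $O(\delta/\|x\|+\delta^k)$.

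For small $\gamma$ and unstructured backward errors, we prove that these bounds and similar ones for $u$ and $v$ are optimal in the worst case, up to constants. The lower bounds cover every finite list of block formulations with fixed coefficients, and every rule that combines at most $d$ eigenpairs attached to $\sigma$ from each of them.

**Keywords.** Generalized singular value decomposition · augmented matrix pair · backward error · extrapolation · lower bound

**Mathematics Subject Classification.** 65F15 · 65F35 · 15A18 · 15A22

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$ have full column rank and satisfy $\|A\|,\|B\|\le1$. Their GSVD [9, 13] can be written as
$$
AX=UC,\qquad BX=VS,\qquad C^2+S^2=I. \tag{1.1}
$$
Here $X$ is nonsingular, $U$ and $V$ have orthonormal columns, and $C=\operatorname{diag}(\alpha_i)$ and $S=\operatorname{diag}(\beta_i)$ have positive diagonals. The generalized singular values are $\sigma_i=\alpha_i/\beta_i$. We give the desired component the index $1$ and write it as $(\alpha,\beta,u,v,x)$, with $\sigma=\alpha/\beta$. Note that $1/\|X\|$ is the smallest singular value of $[A^T,B^T]^T$.

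Hochstenbach [3] computes such a component of a large pair through one of the pencils
$$
\begin{bmatrix}0&A\\A^T&0\end{bmatrix}-\lambda\begin{bmatrix}I&0\\0&B^TB\end{bmatrix},
\qquad
\begin{bmatrix}0&B\\B^T&0\end{bmatrix}-\lambda\begin{bmatrix}I&0\\0&A^TA\end{bmatrix}. \tag{1.2}
$$
Huang and Jia [4] compare the two when the eigensolver has a normwise backward error $\epsilon$. To first order, their Theorem 2.3 bounds the chordal error in $\sigma$ by constant multiples of
$$
\frac{\|x\|^2+\beta^2}{\beta}\,\epsilon
\qquad\text{and}\qquad
\frac{\|x\|^2+\alpha^2}{\alpha}\,\epsilon, \tag{1.3}
$$
respectively. They also bound the errors of the recovered vectors and derive a choice rule. The rule assumes that $A$ or $B$ is well conditioned, so that $\|x\|$ is modest. Without this assumption, both bounds in (1.3) can be far larger than $\|x\|\epsilon$, which is the first order effect of perturbing $A$ and $B$ by $\epsilon$; see [11].

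Several later methods bear on this loss. The cross-product free Jacobi–Davidson method [5] works on $(A,B)$ directly. The methods of Liu, Shan and Shao [6] and of Shan [10] keep (1.2) and exploit the pairing of its eigenvalues.

The work closest to ours is that of Zwaan [14]. He introduces an indefinite pencil without cross products that has four eigenvalues for each $\sigma$. He observes experimentally that their geometric mean can be much more accurate than the individual eigenvalues. The idea of combining several computed eigenvalues comes from this observation.

We ask what accuracy is attainable when both the formulation and the recovery rule may be chosen. We consider the block formulations (2.1) below, which include (1.2), Zwaan's pencil and $A^TA-\lambda B^TB$. Within this class the answer is governed by one integer: the number $d$ of eigenpairs that are attached to $\sigma$ and share a backward error.

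Let $\sigma\in[\frac12,2]$ have relative gap at least $\gamma$, let $\|x\|$ be of size $\xi$, and let $\|X\|\le\kappa$. Put
$$
k=\lceil d/2\rceil,\qquad \delta=\frac{\kappa^2\epsilon}{\gamma},\qquad \omega=\frac{\xi}{\kappa},\qquad \rho=\frac{\delta}{\xi}+\delta^k. \tag{1.4}
$$
For small $\gamma$ and $\delta$, for $3\le\xi\le\kappa$ and for $n$ not too small, the best worst-case errors have the following orders.

| Quantity | Information used | Error |
|---|---|---|
| $\sigma$ | eigenvalues | $\xi\epsilon+\xi^2\epsilon\,\delta^{k-1}$ |
| $\sigma$ | eigenpairs and products | $\xi\epsilon+\xi^2\epsilon\,\delta^{2k-1}$ |
| $x$ | eigenpairs and products | $\rho$ |
| $u,\ v$ | eigenpairs and products | $\omega\rho$ |

The products are those of $A$ and $B$ with blocks of the computed eigenvectors. The constants depend on $d$ and on the coefficients of the formulations, but not on $\xi,\kappa,\gamma,\epsilon$ or the dimensions.

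All four rates are attained by a symmetric definite pair that borders the first pencil in (1.2). The lower bounds hold even if finitely many formulations are solved and their outputs are combined. In particular, no choice or combination of the eigenvalues of (1.2) attached to $\sigma$ removes the square in (1.3), while a single border removes it from the first order term. We know of no published lower bound for general formulations and recovery rules.

Section 2 sets up the model, introduces the bordered pairs and treats generalized singular values. Section 3 treats the vectors, and Section 4 proves the lower bounds. Section 5 draws consequences for the choice of a formulation, and Section 6 concludes.

All norms are 2-norms, and $^*$ is the conjugate transpose. Errors in vectors are sines of angles. We write $f\lesssim g$ or $f=O(g)$ if $\|f\|$ is at most a constant times $g$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The constants depend only on $d$, except in Section 4, where they depend on the data fixed in Theorem 4.1.

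## 2 Perturbation analysis of bordered pairs and the accuracy of generalized singular values

### 2.1 Formulations and computed eigenpairs

A *block formulation* is a pencil
$$
\mathcal L(A,B;\lambda)=
\begin{bmatrix}
P_{11}\otimes I_m&0&P_{13}\otimes A\\
0&P_{22}\otimes I_p&P_{23}\otimes B\\
P_{31}\otimes A^T&P_{32}\otimes B^T&P_{33}\otimes A^TA+P_{33}'\otimes B^TB
\end{bmatrix}. \tag{2.1}
$$
The coefficients $P_{ij}=P_{ij}(\lambda)$ are fixed real $q_i\times q_j$ matrix polynomials of degree at most one, and $P_{33}'$ is of the same kind as $P_{33}$. No symmetry is assumed. An eigenvector has $q=q_1+q_2+q_3$ blocks, and we call the last $q_3$ its *right blocks*.

Write $L(s,\lambda)=\mathcal L(s,1;\lambda)$ for the $q\times q$ pencil of the scalar pair $(s,1)$. By (1.1), the pencil (2.1) is congruent to the direct sum of the $L(\sigma_i,\lambda)$ and copies of $P_{11}$ and $P_{22}$.

Suppose that $\det L$ vanishes at $(\sigma_0,\lambda_0)$ and that neither of its partial derivatives does. Then $\lambda_0$ extends to a simple eigenvalue $\lambda(s)$ of $L(s,\cdot)$ with $\lambda'(\sigma_0)\ne0$. We call it a *branch* at $\sigma_0$.

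For $0<\xi\le\kappa$ and $0<\gamma\le1$, let $\mathcal P(\xi,\kappa,\gamma)$ be the set of pairs as in Section 1, with a desired component, such that
$$
\tfrac12\le\sigma\le2,\qquad \tfrac13\xi\le\|x\|\le\xi,\qquad \|X\|\le\kappa,\qquad |1-\sigma_i/\sigma|\ge\gamma\quad(i\ge2). \tag{2.2}
$$
Since $1=\|Ax\|^2+\|Bx\|^2\le2\|x\|^2$, we always have $\xi\ge1/\sqrt2$. Therefore
$$
\epsilon\lesssim\xi\epsilon\lesssim\xi^2\epsilon=\gamma\omega^2\delta\le\delta. \tag{2.3}
$$

**Definition 2.1.** A *run of degree $d$* is a block formulation together with $d$ distinct branches $\lambda_1,\dots,\lambda_d$, closed under complex conjugation. An *$\epsilon$-output* of the run for $(A,B)\in\mathcal P(\xi,\kappa,\gamma)$ consists of the following.

1. Eigenpairs $(\hat\lambda_j,\hat y_j)$, $j=1,\dots,d$, of one pencil $\mathcal L(A,B;\lambda)+E-\lambda F$, where $\|E\|,\|F\|\le\epsilon$ and $|\hat\lambda_j-\lambda_j(\sigma)|\le\vartheta\gamma$.
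2. For every right block $\hat x$ of every $\hat y_j$, approximations to $A\hat x$ and $B\hat x$ with errors at most $\epsilon\|\hat x\|$.

The small constant $\vartheta>0$ ensures that the eigenpairs belong to the desired component. The products in item 2 permit the recovery used in [4], as well as a Rayleigh–Ritz extraction from the right blocks.

### 2.2 The bordered pairs

For $d\ge2$, let $D=\operatorname{diag}(1,\dots,d-2)$ and let $\mathbf 1\in\mathbb R^{d-2}$ be the vector of ones. We consider the symmetric definite pencil
$$
\begin{bmatrix}0&0&A\\0&D\otimes I_p&\mathbf 1\otimes B\\A^T&\mathbf 1^T\otimes B^T&0\end{bmatrix}
-\lambda\begin{bmatrix}I&&\\&I&\\&&B^TB\end{bmatrix}
=\begin{bmatrix}N(\lambda)&Z\\Z^T&-\lambda B^TB\end{bmatrix} \tag{2.4}
$$
of order $m+n+(d-2)p$. For $d=2$ it is the first pencil in (1.2). Its Schur complement satisfies
$$
\lambda\bigl(-\lambda B^TB-Z^TN^{-1}Z\bigr)=A^TA-\varphi(\lambda)B^TB,
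\qquad
\varphi(\lambda)=\lambda^2-\sum_{i=1}^{d-2}\frac{\lambda}{\lambda-i}. \tag{2.5}
$$

The equation $\varphi(\lambda)=\sigma^2$ is equivalent to
$$
\lambda-\frac{\sigma^2}{\lambda}-\sum_{i=1}^{d-2}\frac1{\lambda-i}=0 .
$$
The poles $0,\dots,d-2$ cut the real line into $d$ intervals. On each of them the left side has a positive derivative and runs from $-\infty$ to $+\infty$. Hence there are $d$ simple real roots $\lambda_j(\sigma)$, and they define a run of degree $d$.

By compactness of $[\frac12,2]$, we can fix $\vartheta=\vartheta(d)$ so that the discs $|\lambda-\lambda_j(\sigma)|\le\vartheta\gamma$ are at distance $\gtrsim1$ from one another and from the poles, and so that on the $j$th disc
$$
|\varphi(\lambda)-\sigma^2|\asymp|\lambda-\lambda_j(\sigma)|,\qquad |\varphi(\lambda)-\sigma^2|\le\gamma/40 . \tag{2.6}
$$

In the rest of this section and in Section 3, $(A,B)\in\mathcal P(\xi,\kappa,\gamma)$, and $\delta$ is at most a sufficiently small $\delta_0(d)>0$. Put $\Omega=\operatorname{diag}(\omega,I_{n-1})$. The first lemma separates the large part of the backward error from the rest.

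**Lemma 2.2.** *Perturb (2.4) by $E-\lambda F$ with $\|E\|,\|F\|\le\epsilon$. Then the $j$th disc contains exactly one eigenvalue $\hat\lambda_j$. The right block $\hat x_j$ of its eigenvector is nonzero and satisfies*
$$
\bigl(C^2-\varphi(\hat\lambda_j)S^2+\Omega Q_j\Omega\bigr)X^{-1}\hat x_j=0,
\qquad Q_j=\hat\lambda_jQ'+\hat\lambda_j^2Q''+R_j. \tag{2.7}
$$
*The matrices $Q'$ and $Q''$ do not depend on $j$, and*
$$
\|Q'\|,\|Q''\|\lesssim\gamma\delta,\qquad \|R_j\|\lesssim\gamma\delta/\xi .
$$

*Proof.* Let $\lambda$ lie in one of the discs, and partition $E$, $F$ and $\Delta=E-\lambda F$ like the right side of (2.4). Both $N$ and $N+\Delta_{11}$ have inverses of norm $O(1)$. Put $\tilde X=X\Omega^{-1}$. Then $\|\tilde X\|\le2\kappa$ by (2.2), and $\|Z\tilde X\|\le\sqrt d/\omega$ by (1.1).

Take the Schur complement of $N+\Delta_{11}$, and multiply it by $\lambda X^T$ on the left and by $X$ on the right. By (2.5), the result is
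$$
C^2-\varphi(\lambda)S^2+\Omega\bigl(\lambda Q'+\lambda^2Q''+R(\lambda)\bigr)\Omega, \tag{2.8}
$$
where $Q'=\tilde X^TE_{22}\tilde X$, $Q''=-\tilde X^TF_{22}\tilde X$ and
$$
R(\lambda)=\lambda\tilde X^T\bigl(Z^TN^{-1}Z-(Z^T+\Delta_{21})(N+\Delta_{11})^{-1}(Z+\Delta_{12})\bigr)\tilde X .
$$
We have $\|Q'\|,\|Q''\|\le4\kappa^2\epsilon=4\gamma\delta$. Moreover, by (2.3),
$$
\|R(\lambda)\|\lesssim\frac{\epsilon}{\omega^2}+\frac{\kappa\epsilon}{\omega}+\kappa^2\epsilon^2
=\gamma\delta\Bigl(\frac1{\xi^2}+\frac1\xi+\epsilon\Bigr)\lesssim\frac{\gamma\delta}{\xi}.
$$
This gives (2.7) for every eigenpair in the disc. The right block is nonzero because $N+\Delta_{11}$ is nonsingular.

To count the eigenvalues, let $\Gamma=\operatorname{diag}(\alpha_i^2-\sigma^2\beta_i^2)_{i\ge2}$. With $t=\sigma_i/\sigma$,
$$
|\alpha_i^2-\sigma^2\beta_i^2|\ge\frac{|t-1|(t+1)}{4+t^2}.
$$
The right side is at least $\gamma/4$ if $t\le2$, and at least $3/8$ if $t\ge2$. Hence
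$$
\|\Gamma^{-1}\|\le4/\gamma. \tag{2.9}
$$
By (2.6) and (2.9), $\det(C^2-\varphi(\lambda)S^2)$ has exactly one zero in the disc, and $\|(C^2-\varphi(\lambda)S^2)^{-1}\|\lesssim1/\gamma$ on its boundary. The last term of (2.8) is analytic and is $O(\gamma\delta)$. Multiplying that term by a parameter in $[0,1]$ therefore never makes (2.8) singular on the boundary. The argument principle completes the proof. ∎

Next we show that the solution of (2.7) is a bounded holomorphic function of $Q_j$ on the ball
$$
\mathcal B=\{Q\in\mathbb C^{n\times n}:\|Q\|<\gamma/400\}.
$$

**Lemma 2.3.** *There are holomorphic maps $\eta:\mathcal B\to\mathbb C$ and $f:\mathcal B\to\mathbb C^{n-1}$, with $|\eta(Q)|\le6\|Q\|$ and $\|f(Q)\|\le2\|Q\|$, that have the following property. If $Q\in\mathcal B$ and $|\mu-\sigma^2|\le\gamma/40$, and if $C^2-\mu S^2+\Omega Q\Omega$ is singular, then $\mu=\sigma^2+\omega^2\eta(Q)$ and the null space is spanned by*
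$$
w(Q)=\begin{bmatrix}1\\ \omega\Gamma^{-1}f(Q)\end{bmatrix}.
$$

*Proof.* Partition $Q$ after its first row and column, and let $S_2=\operatorname{diag}(\beta_i)_{i\ge2}$. For $\mu$ and $w$ of the stated form, the eigenvalue equation reads
$$
\eta=\beta^{-2}(Q_{11}+Q_{12}\Gamma^{-1}f),\qquad
f=-Q_{21}+(\omega^2\eta S_2^2-Q_{22})\Gamma^{-1}f. \tag{2.10}
$$
By (2.9) and $\beta^{-2}\le5$, the right sides map the set $\max\{|\eta|,\|f\|\}\le\gamma/40$ into itself with Lipschitz constant at most $1/4$. The unique fixed point is a uniform limit of polynomials in $Q$, so it is holomorphic.

Consider any solution of (2.10) with $\omega^2|\eta|\le\gamma/40$. The second equation gives $\|f\|\le\|Q\|+0.11\|f\|$, so $\|f\|\le2\|Q\|$. The first then gives $|\eta|\le6\|Q\|$. Thus the solution is the fixed point, and the stated bounds hold.

Finally, the trailing block $\Gamma-(\mu-\sigma^2)S_2^2+Q_{22}$ is nonsingular. Every nonzero null vector therefore has a nonzero first entry, and after scaling it yields such a solution. ∎

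### 2.3 The accuracy of extrapolated generalized singular values

The large part of $Q_j$ is the value at $\hat\lambda_j$ of a quadratic polynomial that vanishes at $0$. This suggests Richardson extrapolation [8] in the eigenvalue, from the points $\hat\lambda_j$ to $\lambda=0$. The Lagrange weights are
$$
\ell_j=\prod_{i\ne j}\frac{\hat\lambda_i}{\hat\lambda_i-\hat\lambda_j}.
$$
They are $O(1)$ and satisfy
$$
\sum_j\ell_j=1,\qquad \sum_j\ell_j\hat\lambda_j^{\,e}=0\quad(1\le e\le d-1). \tag{2.11}
$$

**Lemma 2.4.** *Let $\Psi$ be a holomorphic vector function on $\mathcal B$ with $\Psi(0)=0$ and $\|\Psi\|\le M$. Then $\|\sum_j\ell_j\Psi(Q_j)\|\lesssim M\rho$.*

*Proof.* Put $Q^0(\lambda)=\lambda Q'+\lambda^2Q''$. For small $\delta$, both $Q_j$ and $Q^0(\hat\lambda_j)$ lie in $\frac12\mathcal B$. By Cauchy's estimate, $\Psi$ has Lipschitz constant $O(M/\gamma)$ there. Replacing $Q_j$ by $Q^0(\hat\lambda_j)$ thus changes the sum by $O(M\delta/\xi)$.

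Expand $\Psi=\sum_{i\ge1}\Psi_i$ in homogeneous polynomials. Cauchy's estimate on complex lines through $0$ gives $\|\Psi_i(Q)\|\le M(400\|Q\|/\gamma)^i$. The terms with $i\ge k$ therefore contribute $O(M\delta^k)$.

For $1\le i<k$, the polynomial $\Psi_i(Q^0(\lambda))$ vanishes at $0$ and has degree at most $2k-2\le d-1$. By (2.11) it contributes nothing. ∎

**Theorem 2.5.** *Let $(A,B)\in\mathcal P(\xi,\kappa,\gamma)$ and $\delta\le\delta_0(d)$. For every $\epsilon$-output of (2.4), the number*
$$
\hat\sigma=\Bigl|\sum_{j=1}^d\ell_j\varphi(\hat\lambda_j)\Bigr|^{1/2} \tag{2.12}
$$
*satisfies $|\hat\sigma-\sigma|\lesssim\xi\epsilon+\xi^2\epsilon\,\delta^{k-1}$.*

*Proof.* By (2.6) and Lemmas 2.2 and 2.3, $\varphi(\hat\lambda_j)=\sigma^2+\omega^2\eta(Q_j)$. Lemma 2.4 with $\Psi=\eta$ and $M=\gamma$ yields
$$
|\hat\sigma^2-\sigma^2|\lesssim\omega^2\gamma\rho=\xi\epsilon+\xi^2\epsilon\,\delta^{k-1}.
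$$
The claim follows since $\hat\sigma+\sigma\ge\frac12$. ∎

For $d=2$, formula (2.12) is $\hat\sigma^2=|\hat\lambda_1\hat\lambda_2|$, and the bound has the order of (1.3). For $d=3$, the pencil and the formula are
$$
\begin{bmatrix}0&0&A\\0&I&B\\A^T&B^T&0\end{bmatrix}-\lambda\begin{bmatrix}I&&\\&I&\\&&B^TB\end{bmatrix},
\qquad
\hat\sigma^2=\prod_{j=1}^3\Bigl|\frac{\hat\lambda_j}{1-\hat\lambda_j}\Bigr| . \tag{2.13}
$$
To see this, let $\pi$ be the quadratic that interpolates $\lambda/(\lambda-1)$ at the $\hat\lambda_j$. Then $(\lambda-1)\pi(\lambda)-\lambda$ is a constant multiple of $\prod_j(\lambda-\hat\lambda_j)$. Evaluating at $1$ and at $0$ gives $|\pi(0)|=\hat\sigma^2$ in the stated form.

## 3 The accuracy of extrapolated generalized singular vectors

Eigenvectors must be normalized consistently before they can be extrapolated. Let $a_j$ and $b_j$ be the approximations to $A\hat x_j$ and $B\hat x_j$ contained in the output. Define
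$$
t_j=\frac{\ell_j}{b_1^*b_j},\qquad
\check x=\sum_jt_j\hat x_j,\quad \check u=\sum_jt_ja_j,\quad \check v=\sum_jt_jb_j,\qquad
\check\sigma=\frac{\|\check u\|}{\|\check v\|}. \tag{3.1}
$$

**Theorem 3.1.** *Let $(A,B)\in\mathcal P(\xi,\kappa,\gamma)$ and $\delta\le\delta_0(d)$. For every $\epsilon$-output of (2.4), the quantities in (3.1) are well defined and satisfy*
$$
\sin\angle(\check x,x)\lesssim\rho,\qquad
\sin\angle(\check u,u)\lesssim\omega\rho,\qquad
\sin\angle(\check v,v)\lesssim\omega\rho,
$$
$$
|\check\sigma-\sigma|\lesssim\xi\epsilon+\xi^2\epsilon\,\delta^{2k-1}.
$$

*Proof.* Rescaling the triples $(\hat x_j,a_j,b_j)$ multiplies the three sums in (3.1) by one common factor. By Lemmas 2.2 and 2.3, we may therefore assume that $\hat x_j=Xw(Q_j)$.

Since $\|f(Q_j)\|\lesssim\gamma\delta$, we have $w(Q_j)=e_1+O(\omega\delta)$ and $\|\hat x_j\|\lesssim\xi$. Consequently
$$
a_j=UCw(Q_j)+O(\xi\epsilon),\qquad b_j=VSw(Q_j)+O(\xi\epsilon)=\beta v+O(\delta). \tag{3.2}
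$$

Keep $b_1$ fixed and put $\zeta(Q)=b_1^*VSw(Q)$. This function is holomorphic. On $\mathcal B$ we have $v^TVSw(Q)=\beta$ and $\|w(Q)\|\le2$, so $\zeta=\beta^2+O(\delta)$ there. Also $b_1^*b_j=\zeta(Q_j)+O(\xi\epsilon)$. Thus the $t_j$ are well defined and bounded, and $t:=\sum_jt_j=\beta^{-2}+O(\delta)$.

Lemma 2.4 applies to $f/\zeta$ with $M\lesssim\gamma$. Since $\xi\epsilon\le1/\xi$, it gives
$$
\sum_jt_jf(Q_j)=\sum_j\ell_j\frac{f(Q_j)}{\zeta(Q_j)}+O(\xi\epsilon\cdot\gamma\delta)=O(\gamma\rho).
$$
It follows that
$$
\frac{\check x}{t}=X\check w,\qquad \check w=\begin{bmatrix}1\\h\end{bmatrix},\qquad
\|\Gamma h\|\lesssim\gamma\omega\rho,\qquad \|h\|\lesssim\omega\rho. \tag{3.3}
$$
Hence $\sin\angle(\check x,x)\le\kappa\|h\|/\|x\|\lesssim\rho$.

By (3.2),
$$
\check u/t=UC\check w+O(\xi\epsilon),\qquad \check v/t=VS\check w+O(\xi\epsilon). \tag{3.4}
$$
We have $\alpha,\beta\ge1/\sqrt5$ and $\xi\epsilon\le\kappa\epsilon/\gamma\le\omega\rho$. The bounds for $\check u$ and $\check v$ follow.

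Finally, (3.3) gives
$$
\bigl|\|C\check w\|^2-\sigma^2\|S\check w\|^2\bigr|=|h^*\Gamma h|\lesssim\gamma\omega^2\rho^2\le2\epsilon\delta+2\xi^2\epsilon\,\delta^{2k-1}.
$$
Together with (3.4) and $\|S\check w\|\ge\beta$, this proves the bound for $\check\sigma$. ∎

## 4 Lower bounds for arbitrary choices of formulations

We now allow any finite list of runs, each with its own backward error. A *recovery rule* is an arbitrary map from the outputs of all the runs to an approximation of the desired component. It may depend on $\xi,\kappa,\gamma$ and $\epsilon$.

**Theorem 4.1.** *Fix $\sigma_0\in(\frac12,2)$, a constant $\vartheta>0$, and finitely many runs with branches at $\sigma_0$, each of degree at most $d$. There are $c>0$ and $n_0$, depending only on these data, such that the following holds whenever*
$$
m,p\ge n\ge n_0,\qquad 3\le\xi\le\kappa,\qquad 0<\gamma\le c,\qquad 0<\delta\le c .
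$$
*Take the worst case over all pairs in $\mathcal P(\xi,\kappa,\gamma)$ with $|\sigma-\sigma_0|\le\gamma$, and over all $\epsilon$-outputs with real $E$ and $F$.*

1. *Every recovery rule has error at least $c\rho$ in $x$, at least $c\,\omega\rho$ in each of $u$ and $v$, and at least $c(\xi\epsilon+\xi^2\epsilon\,\delta^{2k-1})$ in $\sigma$.*
2. *Every recovery rule that uses only the computed eigenvalues has error at least $c(\xi\epsilon+\xi^2\epsilon\,\delta^{k-1})$ in $\sigma$.*

As is customary in information-based complexity [12], we exhibit two pairs with a common output. The difficulty is that one perturbation must account for all $d$ eigenpairs of a run exactly. We use $k$ layers of auxiliary GSVD components. Each layer accounts for two eigenvalues and costs one factor $\delta$.

Two lemmas prepare the proof. In both, $\gamma$ and $\delta$ are sufficiently small, and a *branch value* is one of the numbers $\lambda_j(\sigma_0)$.

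**Lemma 4.2.** *For each run there are real unit vectors $a,b\in\mathbb R^q$, supported on the last $q_3$ coordinates, such that for each of its branch values $\lambda$ the rational function*
$$
g_\lambda(s)=(s-\sigma_0)L(s,\lambda)^{-1}a
$$
*is finite at $\sigma_0$ and satisfies $b^Tg_\lambda(\sigma_0)\ne0$.*

*Moreover, there is an integer $r$ with the following property. Let $s_\nu=\sigma_0+4\nu\gamma$ for $\nu=1,\dots,r$. For each $s\in[\sigma_0,\sigma_0+\gamma]$ there is a vector $\theta\in\mathbb R^r$ with $\|\theta\|\asymp1$ such that, for all runs and all branch values,*
$$
\sum_\nu\theta_\nu g_\lambda(s_\nu)=g_\lambda(s),\qquad
\sum_\nu\theta_\nu s_\nu g_\lambda(s_\nu)=s\,g_\lambda(s). \tag{4.1}
$$

*Proof.* The function $\det L(\cdot,\lambda)$ has a simple zero at $\sigma_0$. Hence the adjugate of $L(\sigma_0,\lambda)$ is $y\tilde y^T$, where $y$ and $\tilde y^T$ are right and left null vectors. Partition them according to $q_1,q_2,q_3$. Jacobi's formula gives
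$$
0\ne\partial_s\det L=\tilde y_1^TP_{13}y_3+\tilde y_3^TP_{31}y_1+2\sigma_0\tilde y_3^TP_{33}y_3 .
$$
By the first block equations of $Ly=0$ and $\tilde y^TL=0$, each of the first two terms equals $-\tilde y_1^TP_{11}y_1/\sigma_0$. The whole sum would therefore vanish if $y_3=0$ or $\tilde y_3=0$. So both blocks are nonzero.

By avoiding finitely many proper subspaces of $\mathbb R^{q_3}$, we can choose $a$ and $b$ with $\tilde y^Ta\ne0$ and $b^Ty\ne0$ for all branch values of the run. The first claim follows from $g_\lambda(\sigma_0)=y\,\tilde y^Ta/\partial_s\det L$.

The finitely many functions $g_\lambda$ of all the runs have a common real denominator $\pi$ with $\pi(\sigma_0)\ne0$. Choose $r$ larger than the degrees of all the vector polynomials $s\,\pi(s)g_\lambda(s)$. Let $\Lambda_\nu$ be the Lagrange polynomials for the nodes $s_\nu$. Then (4.1) holds with
$$
\theta_\nu=\Lambda_\nu(s)\,\pi(s_\nu)/\pi(s).
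$$
The numbers $\Lambda_\nu(s)$ depend only on $(s-\sigma_0)/\gamma\in[0,1]$, so they are bounded, and their sum is $1$. Also $\pi(s_\nu)/\pi(s)=1+O(\gamma)$. Thus $\|\theta\|\asymp1$. ∎

For the moment take $m=p=n=1+kr$. Index the coordinates by $0$ and by the pairs $(i,\nu)$ with $1\le i\le k$ and $1\le\nu\le r$. Let $\Sigma_s$ be the diagonal matrix with entry $s$ at $0$ and $s_\nu$ at $(i,\nu)$. Put
$$
W=\operatorname{diag}(\xi^{-1},\kappa^{-1}I_{kr}),\qquad T=\operatorname{diag}(I_{(q_1+q_2)n},\,I_{q_3}\otimes W).
$$
For every real $n\times n$ matrix $G$, (2.1) gives
$$
\mathcal L(GW,W;\lambda)=T\,\mathcal L(G,I;\lambda)\,T. \tag{4.2}
$$

**Lemma 4.3.** *There is a constant $c_0\in(0,1]$ for which the following holds. Let $t=c_0\delta$ and $0\le s-\sigma_0\le\gamma\omega^2t^k$. Then there is a real unit vector $z$ with $e_0^Tz\asymp\omega t^k$, and for each run there are real $E,F$ with $\|E\|,\|F\|\le\epsilon$, such that:*

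- *every branch value of the run is an eigenvalue of $\mathcal L(\Sigma_sW,W;\lambda)+E-\lambda F$;*
- *it has an eigenvector $\hat y$ for which all blocks of $T\hat y$ are orthogonal to $z$ and to $\Sigma_sz$.*

*The vector $z$ is the same for all runs.*

*Proof.* With $\theta$ from Lemma 4.2, define $z_0=e_0$ and, for $1\le i\le k$,
$$
z_i=z_{i-1}-\frac1{\omega t^i}\sum_\nu\theta_\nu e_{i\nu},\qquad
f_i=(s-\sigma_0)e_0+\omega t^i\sum_\nu(s_\nu-\sigma_0)e_{i\nu}.
$$
Then $\|z_k\|\asymp1/(\omega t^k)$, so $z=z_k/\|z_k\|$ satisfies $e_0^Tz\asymp\omega t^k$.

Fix a run and put $h_\lambda=b^Tg_\lambda(s)$. We have $|h_\lambda|\asymp1$ and $h_{\bar\lambda}=\overline{h_\lambda}$. Split the branch values into $k$ groups, possibly empty, each closed under conjugation and of size at most two. This is possible by grouping conjugate values first and then pairing the real ones.

Let $\psi_i$ be the polynomial of least degree with $\psi_i(\lambda)=1/h_\lambda$ on the $i$th group, and let $\psi_i=0$ if the group is empty. It is real, has degree at most one, and has bounded coefficients. Define
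$$
M(\lambda)=-\sum_{i=1}^k\psi_i(\lambda)f_iz_{i-1}^T,\qquad E-\lambda F=ab^T\otimes WM(\lambda)W .
$$
With constants independent of $c_0$,
$$
\|Wf_i\|\,\|Wz_{i-1}\|\lesssim\frac{\gamma\omega t^i}{\kappa}\cdot\frac{t^{1-i}}{\xi}=\frac{\gamma t}{\kappa^2}=c_0\epsilon .
$$
So $\|E\|,\|F\|\le\epsilon$ if $c_0$ is small. Since $a$ and $b$ are supported on the last $q_3$ coordinates, we also have $E-\lambda F=T(ab^T\otimes M(\lambda))T$.

Now fix a branch value $\lambda$. Put $\pi_0=1$ and $\pi_i=(1-\psi_i(\lambda)h_\lambda)\pi_{i-1}$. One of the factors vanishes, so $\pi_k=0$. Define a nonzero $q\times n$ matrix $Y$ by
$$
Ye_0=g_\lambda(s),\qquad Ye_{i\nu}=\omega t^i(\pi_{i-1}-\pi_i)\,g_\lambda(s_\nu).
$$
By (4.1) and induction on $i$,
$$
Yz_i=\pi_i\,g_\lambda(s),\qquad Y\Sigma_sz_i=s\,\pi_i\,g_\lambda(s). \tag{4.3}
$$
Taking $i=k$ shows that the rows of $Y$ are orthogonal to $z$ and to $\Sigma_sz$.

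Identify $Y$ with the vector whose blocks are its rows. Then $\mathcal L(\Sigma_s,I;\lambda)$ multiplies column $0$ by $L(s,\lambda)$ and column $(i,\nu)$ by $L(s_\nu,\lambda)$. We have $L(s',\lambda)g_\lambda(s')=(s'-\sigma_0)a$ for all $s'$ near $\sigma_0$, and $\sum_i(\pi_{i-1}-\pi_i)=1$. So the image of $Y$ is
$$
a\sum_i(\pi_{i-1}-\pi_i)f_i^T .
$$
On the other hand, by (4.3), $ab^T\otimes M(\lambda)$ maps $Y$ to
$$
ab^TYM(\lambda)^T=-a\sum_i\psi_i(\lambda)h_\lambda\pi_{i-1}f_i^T=-a\sum_i(\pi_{i-1}-\pi_i)f_i^T .
$$
The two images cancel. By (4.2), $\hat y=T^{-1}Y$ is the required eigenvector. ∎

*Proof of Theorem 4.1.* Write $\Sigma=\Sigma_{\sigma_0}$. The *base pair* $(\Sigma W,W)$ has the generalized singular value $\sigma_0$, and its three associated vectors are parallel to $e_0$. We compare it with pairs $(GW,W)$ for which $\|G-\Sigma\|\le\gamma$.

The generalized singular values of $(GW,W)$ are the singular values of $G$. Let the desired one be the smallest, $\sigma$, with left and right singular vectors $u$ and $v$. Then $x=\beta W^{-1}v$ and $\|X\|\le\kappa$. By Weyl's inequality, $|\sigma-\sigma_0|\le\gamma$ and the other singular values are at least $\sigma+2\gamma$. For small $\gamma$ we also have $\sigma\in[\frac12,2]$ and $\|GW\|\le3/\xi\le1$.

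With $\phi=\tan\angle(v,e_0)$,
$$
\tan\angle(x,e_0)=\frac\phi\omega,\qquad
\|x\|=\beta\xi\Bigl(\frac{1+\phi^2/\omega^2}{1+\phi^2}\Bigr)^{1/2}. \tag{4.4}
$$
Since $1/\sqrt5\le\beta\le2/\sqrt5$, the pair belongs to $\mathcal P(\xi,\kappa,\gamma)$ whenever $\phi\le\omega/2$.

We make four choices of $G$. In each of them, $\phi\lesssim\omega\delta$ and $|\sigma-\sigma_0|\lesssim\gamma\delta$, and the computed eigenvalues are the branch values $\lambda_j(\sigma_0)$. For small $\delta$, the pair is therefore in $\mathcal P(\xi,\kappa,\gamma)$ and the condition $|\hat\lambda_j-\lambda_j(\sigma)|\le\vartheta\gamma$ holds.

**(a)** Let $G=\Sigma_s$ with $s=\sigma_0+\gamma\omega^2t^k$. By Lemma 4.3, the branch values are the eigenvalues of an $\epsilon$-output for this pair, in every run. They are also exact eigenvalues for the base pair. The two values of $\sigma$ differ by
$$
\gamma\omega^2t^k\asymp\xi^2\epsilon\,\delta^{k-1}.
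$$

**(b)** Apply Lemma 4.3 with $s=\sigma_0$, and let $G=\Sigma+\gamma zz^T$. Every block $y$ of every $T\hat y$ satisfies $z^Ty=z^T\Sigma y=0$. Hence
$$
Gy=G^Ty=\Sigma y,\qquad G^TGy=\Sigma^2y .
$$
By (2.1) and (4.2), the eigenpairs from Lemma 4.3 are also eigenpairs of $\mathcal L(GW,W;\lambda)+E-\lambda F$. The exact products with their right blocks agree for the two pairs as well. Thus the two pairs have a common $\epsilon$-output in every run.

Put $\zeta=e_0^Tz\asymp\omega\delta^k$. The matrix $G$ is symmetric positive definite, so $u=v$, and $0<\sigma-\sigma_0\le\gamma\zeta^2$. The vector $v$ is parallel to $(\Sigma-\sigma I)^{-1}z$, and the secular equation reads
$$
\frac{\gamma\zeta^2}{\sigma-\sigma_0}=1+\gamma\sum_{i,\nu}\frac{(e_{i\nu}^Tz)^2}{s_\nu-\sigma}\in\bigl[1,\tfrac43\bigr].
$$
Since $s_\nu-\sigma\asymp\gamma$ and $\zeta\le\frac12$, we obtain
$$
\sigma-\sigma_0\asymp\gamma\zeta^2\asymp\xi^2\epsilon\,\delta^{2k-1},\qquad
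\phi\asymp\frac{\sigma-\sigma_0}{\gamma\zeta}\asymp\omega\delta^k .
$$
By (4.4), $\sin\angle(x,e_0)\asymp\delta^k$.

**(c)** Let $G=\Sigma+c_1\xi\epsilon\,e_0e_0^T$, where $c_1>0$ is a small constant. Then $\|GW-\Sigma W\|=c_1\epsilon$, so the coefficient matrices of the two pencils differ by $O(c_1\epsilon)$. The exact eigenpairs and products of the base pair therefore form an $\epsilon$-output for both pairs. The two values of $\sigma$ differ by $c_1\xi\epsilon$.

**(d)** Let $G=\Sigma+c_1\kappa\epsilon\,e_0e_{11}^T$, where $e_{11}$ belongs to the index $(1,1)$. Again $\|GW-\Sigma W\|=c_1\epsilon$, and there is a common output.

Each of $GG^T$ and $G^TG$ is diagonal apart from one $2\times2$ block. In that block the off-diagonal entry is $\asymp\kappa\epsilon$, and the diagonal entries differ by $\asymp\gamma$. Hence $u$ and $v$ make angles $\asymp\kappa\epsilon/\gamma=\omega\delta/\xi$ with $e_0$. By (4.4), $\sin\angle(x,e_0)\asymp\delta/\xi$.

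A rule that receives the same data for two pairs errs, on one of them, by at least half the distance between the two answers. This applies to vectors too, because the sine of the angle is a metric on lines. Choices (b), (c) and (d) now give assertion 1, and choices (a) and (c) give assertion 2.

For larger dimensions, append the scalar pairs $(1,\frac14)$ and $(\frac14,1)$ as diagonal blocks, as often as needed, and add zero rows. Extend the perturbations and eigenvectors by zeros. This preserves (2.2) and all the common outputs. With $n_0=kr+3$ we can also arrange that $\|A\|=\|B\|=1$, as in [4]. ∎

The pairs in this proof are the same for all the runs. So the lower bounds also hold if one run of the list is selected by a rule that returns the same selection for the two pairs being compared, and they hold when the selection is made from the outputs themselves.

## 5 Practical choice strategies

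Theorems 2.5, 3.1 and 4.1 together give the table in Section 1. The first term of each rate is caused by perturbations of $A$ alone, as choices (c) and (d) show. The second term is the price of the formulation. Within the range of these theorems, we can conclude the following.

- **The pencils (1.2) cannot be improved by combining them.** Each has two branches, so $k=1$. Even if both are solved, the four eigenvalues attached to $\sigma$ determine it only to within $\xi^2\epsilon$ in the worst case. The factor $\|x\|^2$ in (1.3) is thus sharp for every rule based on these eigenvalues.

- **Only the degree of a single run matters.** Each two further branches gain one factor $\delta$. An even degree $d\ge4$ gives the same rates as $d-1$, and indefinite or cross-product free block formulations give no better rates than (2.4).

- **A common backward error is essential.** If each eigenpair, together with its conjugate, has its own backward error, then the computation is a list of runs of degree at most two. Hence $k=1$ for every block formulation. One should therefore compute the $d$ eigenpairs from one generalized Schur form or partial Schur form [2, 7].

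- **No fixed degree retains full accuracy up to $\kappa\approx\epsilon^{-1/2}$.** Take $\xi=\kappa$ and a fixed small $\gamma$. The error $O(\kappa\epsilon)$ is attainable for the vectors, and for $\sigma$ from eigenvalues, exactly in the range
$$
\kappa\lesssim\epsilon^{-(k-1)/(2k-1)} .
$$
The exponent is $0$ for (1.2), $\frac13$ for (2.13) and $\frac25$ for $d=5$. For $\sigma$ from eigenpairs and products, $k$ is replaced by $2k$.

When a rough target for $\sigma$ is known, scaling extends Theorem 2.5 to generalized singular values of any size. Let $\chi(s,s')=|s-s'|/\sqrt{(1+s^2)(1+s'^2)}$ be the chordal distance.

**Corollary 5.1.** *Let $\sigma$ have relative gap at least $\gamma\in(0,1]$, and let $\frac12\le\sigma/\tau\le2$. Put $t=\max\{\tau,1/\tau\}$, and assume that $\delta_\tau=t^2\|X\|^2\epsilon/\gamma$ is sufficiently small. Compute $\hat\sigma$ by (2.12) from an $\epsilon$-output of (2.4) for the pair $(A,\tau B)/\max\{1,\tau\}$. Then*
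$$
\chi(\tau\hat\sigma,\sigma)\lesssim\|x\|\epsilon+t\|x\|^2\epsilon\,\delta_\tau^{k-1}.
$$

*Proof.* The scaled pair has the generalized singular values $\sigma_i/\tau$, so the relative gap is unchanged. Its $i$th right vector is that of $(A,B)$ multiplied by
$$
\max\{1,\tau\}/\sqrt{\alpha_i^2+\tau^2\beta_i^2}\le t.
$$
Theorem 2.5 therefore applies with $\kappa=t\|X\|$ and some $\xi\le t\|x\|$. It bounds $|\hat\sigma-\sigma/\tau|$ by a constant times $t\|x\|\epsilon+t^2\|x\|^2\epsilon\,\delta_\tau^{k-1}$. In particular $\hat\sigma\asymp1$, and so
$$
\chi(\tau\hat\sigma,\sigma)\lesssim\frac{\tau}{1+\tau^2}\,|\hat\sigma-\sigma/\tau|\le\frac1t\,|\hat\sigma-\sigma/\tau| . \qquad ∎
$$

For $d\ge3$ the first order term is $O(\|x\|\epsilon)$. Compared with (1.3), it contains neither the square nor the factors $1/\alpha$ and $1/\beta$.

## 6 Conclusions

For block formulations with fixed coefficients, and for a simple generalized singular value of moderate size with small $\gamma$ and $\delta$, we have determined the best worst-case accuracy of the whole GSVD component up to constants. With $d$ eigenpairs that share a backward error, the effect of the squared condition number cancels through order $\lceil d/2\rceil-1$ in the vectors and in the value recovered from eigenvalues. No recovery rule cancels more, even with finitely many formulations at its disposal. The bordered symmetric definite pairs (2.4) attain these limits with explicit formulas.

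The results concern the unstructured backward error model of [4]. We have not analyzed the rounding errors made in extracting eigenvectors from a Schur form or in evaluating (2.12) and (3.1), and we report no numerical experiments. The lower bounds do not cover structured backward errors, the use of eigenpairs attached to other components, or further computation with $(A,B)$ beyond the products in Definition 2.1. Their constants depend on the coefficients in (2.1). They therefore do not exclude gains from coefficients tuned to $\kappa$ or $\epsilon$, as in Björck's scaling of the augmented least squares system [1].
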